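\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\ee}{\mathbf{e}}

\title{The query complexity of testing orbits of cyclic groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orbit problem over cyclic groups asks whether some power of a given permutation carries a string $v$ of length $n$ to a string $w$. It is solvable in linear time. We ask how many letters must be read to tell whether $w$ lies in the orbit of $v$ or differs from every string of that orbit in at least $\varepsilon n$ positions, for a small fixed $\varepsilon>0$. When $v$ is known in advance, we show that $O(\log^5 n)$ adaptive queries always suffice, whereas non-adaptive algorithms have worst-case complexity $\widetilde\Theta(n^{1/3})$. When both strings must be queried, the worst-case adaptive complexity is $\widetilde\Theta(n^{1/2})$. The general bounds for permutation groups give only $\widetilde O(n^{1/2})$ and $\widetilde O(n^{3/4})$ in these two models. Our adaptive algorithms extend to abelian groups with $d$ generators at the cost of a factor $d$. We also show that estimating the distance from $w$ to the orbit to within $\varepsilon n$ has worst-case query complexity $\widetilde\Theta(n^{1/3})$ and $\widetilde\Theta(n^{2/3})$ over cyclic groups in the two models.

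\medskip\noindent
\textbf{Keywords:} orbits, cyclic groups, property testing, query complexity
\end{abstract}

\section{Introduction}

Symmetry reduction allows a model checker to discard a configuration once a symmetric one has been explored. A configuration of $n$ processes is a string in $\Gamma^n$, and the symmetries form a group $G$ of permutations of the positions. Deciding whether $w=gv$ for some $g\in G$ is the \emph{orbit problem}. It is at least as hard as graph isomorphism \cite{CEFJ}, but takes polynomial time for solvable groups \cite{BL}. For a cyclic group $G=\langle g\rangle$, Lin and Zhou \cite{LZ} gave a linear-time algorithm. On each cycle of $g$ they use string matching to turn the equation $g^rv=w$ into one congruence $r\equiv a_i\pmod{b_i}$. They then check, prime by prime, that the congruences are compatible.

Their algorithm shows that the obstructions are local: if $w$ is not in the orbit of $v$, then two cycles already prove it. This suggests a question. \emph{If $w$ is far from the orbit of $v$, can an obstruction be found by reading only a few letters?} The difficulty is that a congruence is not a robust feature of a string.

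\begin{framed}
\begin{example}\label{ex:ring}
\textbf{Two configurations of a token ring.} Take one cycle of $g$, of length $\ell=pq$ for large primes $p$ and $q$, and suppose that on this cycle $w$ is $v$ rotated by $a$. To compare this cycle with the others we would like to know $a\bmod p$ and $a\bmod q$.

Suppose first that $v$ has a single token. Finding $a$ then takes $\Omega(\ell)$ queries. However, all rotations of $v$ are close to each other, so the congruence can be ignored.

Suppose next that the tokens fill a contiguous half of the ring. Now the congruence cannot be ignored. A few random samples locate $a$ to within $\varepsilon\ell$, which says almost nothing about $a\bmod p$. But a binary search for the end of the block of tokens finds $a$ exactly.
\end{example}
\end{framed}

Testing equivalence under a permutation group was studied by Babai and Chakraborty \cite{BC} in two models, according as $v$ is known or must also be queried. For fixed $\varepsilon$, their testers use $O(\log|G|)$ and $O(\sqrt{n\log|G|})$ queries respectively. They proved that these bounds are tight, up to polylogarithmic factors, for primitive groups and one-sided error. Graph isomorphism \cite{FM} and Boolean function isomorphism \cite{ABCGM} have been studied in the same two models. For the rotation group, generated by a single $n$-cycle, the birthday bound $\widetilde\Theta(\sqrt n)$ with both strings unknown is familiar (e.g.\ see \cite{Batu,BC,GR}). A cyclic group with many cycles, however, can have $\ln|G|\sim\sqrt{n\ln n}$ \cite{Landau}. The general bounds then become $\widetilde O(n^{1/2})$ and $\widetilde O(n^{3/4})$, and we know of no better ones for classical algorithms. Such groups are complicated in other respects too. Finding the lexicographically least string of an orbit is NP-hard for them \cite{ST}, as is finding the distance from a permutation to the group \cite{Ros}.

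\smallskip\noindent
\textbf{Contributions.} We answer the question above affirmatively for adaptive algorithms, and show that the answer changes sharply for non-adaptive algorithms and for algorithms that must tolerate errors. The table gives the worst-case number of queries over cyclic subgroups of $\mathcal S_n$, for fixed $\varepsilon\le 1/2000$. The upper bounds hold for every alphabet. The lower bounds hold for binary strings and two-sided error.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & $v$ known & $v$ unknown\\ \hline
testing & $\Omega(\log n)$, $O(\log^5 n)$ & $\widetilde\Theta(n^{1/2})$\\
non-adaptive testing & $\widetilde\Theta(n^{1/3})$ & $\Omega(n^{1/2})$, $\widetilde O(n^{2/3})$\\
estimating the distance & $\widetilde\Theta(n^{1/3})$ & $\widetilde\Theta(n^{2/3})$
\end{tabular}
\end{center}
The bounds $\Omega(\log n)$ and $\Omega(n^{1/2})$ are standard. The adaptive testers have one-sided error and work for every abelian group, with a cost linear in the number of generators. The first column shows that membership in the orbit of a single permutation exhibits exponential gaps, both between adaptive and non-adaptive testing and between ordinary and tolerant testing \cite{PRR}. (Gaps of the second kind are known for other properties, e.g.\ ones built from probabilistically checkable proofs \cite{FF}.)

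The main step is to show that Example \ref{ex:ring} covers all possibilities. For \emph{every} known string on a cycle, polylogarithmically many queries determine the rotation exactly, modulo a subgroup of rotations that barely change the string. The proof combines the splitting of a candidate set, as in active learning \cite{Das}, with the entropy argument for almost invariance of random walks \cite{KV}. The cycles are then joined by a sampled form of the prime-by-prime check of \cite{LZ}, analysed with the sampling lemma of \cite{GW}. Our lower bounds encode variables by primes, a device going back to \cite{SM}. The exponent $1/3$ arises for a similar reason in the complexity of unary automata \cite{Cz}.

\smallskip\noindent
\textbf{Organisation.} Section \ref{sec:prelim} fixes the notation and the query models. Section \ref{sec:test} gives the adaptive testers, Section \ref{sec:est} the distance estimators, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:future} lists open questions. One calculation is deferred to the appendix.

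\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{General Notations:} Throughout, $n\ge2$ and $\lambda=\lceil\log_2 n\rceil$. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$. For two strings with the same set of positions, $\dist$ is the fraction of positions at which they differ. For real $x$, let $\|x\|$ be the distance to the nearest integer and let $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$. The \emph{square wave} $\sq(x)$ is $1$ if $x\bmod 1\in[0,1/2)$ and $0$ otherwise.

\smallskip\noindent\textbf{Probability:} We write $\TV$ for total variation distance. We use the inequalities of Markov, Chernoff, Hoeffding and McDiarmid, and Pinsker's inequality $\TV\le\sqrt{\mathrm{KL}/2}$, with information measured in nats. In Section \ref{sec:test}, \emph{with high probability} (w.h.p.) means with failure probability at most $n^{-c}$, where $c$ can be made any constant by increasing the constants in the sample sizes.

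\smallskip\noindent\textbf{Groups:} For a finite abelian group $Z$, a string $u:Z\to\Gamma$ and $a\in Z$, put $u^a(t)=u(t-a)$. Let $G\le\mathcal S_n$ be abelian, and let its orbits on the $n$ positions have sizes $\ell_1,\ell_2,\ldots$. A transitive abelian group is regular, so we may identify the $i$th orbit with a quotient $Z_i$ of $G$. If $v_i$ denotes the restriction of $v$ to this orbit, then $(gv)_i=v_i^a$, where $a$ is the image of $g$ in $Z_i$. The \emph{weight} of the orbit is $\ell_i/n$. When $G=\langle g\rangle$, these orbits are the cycles of $g$ (including fixed points), $Z_i=\Z_{\ell_i}$ and $(g^rv)_i=v_i^r$.

\smallskip\noindent\textbf{Complexity Analysis:} Put
\[
D(v,w)=\min_{g\in G}\dist(gv,w).
\]
The group is always given in full. A \emph{query} reads one letter of $v$ or $w$, and we count only queries. If $v$ is \emph{known}, queries to $v$ are free. An \emph{$\varepsilon$-tester} accepts when $D=0$ and rejects when $D\ge\varepsilon$, in each case with probability at least $2/3$. It is \emph{one-sided} if it always accepts when $D=0$. An \emph{$\varepsilon$-estimator} outputs $D$ to within $\pm\varepsilon$ with probability at least $2/3$. An algorithm is \emph{non-adaptive} if it chooses all its counted queries before seeing any of their answers. In the upper bounds we may assume $\varepsilon\ge1/n$, since otherwise we can afford to read everything.

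A \emph{probe} of two strings $u,w:Z\to\Gamma$ produces, for every $a\in Z$, a uniformly distributed position $y_a$, and reports whether $u^a(y_a)=w(y_a)$. The positions for different $a$ need not be independent. The following is the usual baby-step giant-step device.

\begin{lemma}\label{lm:probe}
Let $|Z|=\ell$. A probe can be made non-adaptively with one query if $u$ is known, and otherwise with $O(\sqrt\ell\log(2\ell))$ queries, or $O(\sqrt\ell)$ if $Z$ is cyclic.
\end{lemma}
\begin{proof}
If $u$ is known, read $w$ at one uniform position. Otherwise take sets $X,X'$ with $X-X'=Z$, choose $t$ uniformly, and read $w$ on $t+X$ and $u$ on $t+X'$. For each $a$ fix a representation $a=x-x'$ and put $y_a=t+x$. If $Z=\Z_\ell$ and $k=\lceil\sqrt\ell\rceil$, take $X=\{k,2k,\ldots,k^2\}$ and $X'=\{1,\ldots,k\}$. In general, take any $X$ of size $k$ and let $X'$ consist of $\lceil\sqrt\ell\ln(2\ell)\rceil$ uniform samples. Each $a$ is missed with probability at most $1/(2\ell)$, so a suitable $X'$ exists.
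\end{proof}

\section{Reducing to a few robust congruences}\label{sec:test}

Our main result is the following.

\begin{theorem}\label{th:test}
Let $G\le\mathcal S_n$ be an abelian group generated by $d\ge1$ elements, whose orbits on the positions have size at most $L$. There is a one-sided adaptive $\varepsilon$-tester that makes
\begin{enumerate}
\item[(i)] $O(d\,\varepsilon^{-2}\log^5n)$ queries if $v$ is known, and
\item[(ii)] $d\sqrt L\,(\varepsilon^{-1}\log n)^{O(1)}$ queries if $v$ is unknown.
\end{enumerate}
\end{theorem}

We first treat a single orbit. For a cycle, the coset $C$ below is a congruence. It is weaker than the congruence of \cite{LZ}, but every solution of it is still a good approximate match.

\begin{proposition}\label{prop:one}
Let $Z$ be abelian of order $\ell\le n$, let $u,w:Z\to\Gamma$, and let $1/(26n)\le\eta<1$. There is a randomised procedure that returns a subgroup $H\le Z$ and a set $C$, either empty or a coset of $H$, such that:
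\begin{enumerate}
\item[(a)] in every run, $C$ contains every $a$ with $u^a=w$;
\item[(b)] with probability at least $1-\eta$, every $a\in C$ satisfies $\dist(u^a,w)\le\eta$.
\end{enumerate}
If $u$ is known, it makes $O(\eta^{-1}\log^4n)$ queries and $H$ depends only on $u$, $\eta$ and $n$. Otherwise it makes $\sqrt\ell\,(\eta^{-1}\log n)^{O(1)}$ queries.
\end{proposition}

Put $\rho(h)=\dist(u,u^h)$, so that $\rho(h+h')\le\rho(h)+\rho(h')$. Fix the parameters
\[
\theta=\frac{\eta}{6\lambda},\qquad k=32\lambda,\qquad \delta=\frac{\theta}{32k}.
\]
The procedure keeps a set $V$ of candidates, initially $Z$. It deletes a candidate $a$ only when $a$ has been \emph{refuted}, that is, when it has seen a position $y$ with $u(y-a)\ne w(y)$.

\begin{framed}
\noindent\textbf{Algorithm 1} (one orbit).
\begin{enumerate}
\item Estimate every $\rho(h)$ to within $\theta$ by a number $\hat\rho(h)$, using $O(\theta^{-2}\log n)$ probes of the pair $u,u$. If $u$ is known, take $\hat\rho=\rho$. Let $H$ be generated by all $h$ such that $\hat\rho(jh)\le2\theta$ for every integer $j$.
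\item Make $O(\eta^{-1}\log n)$ probes of $u,w$, and delete the refuted candidates.
\item While $V$ meets more than one coset of $H$, do the following. Divide the cosets that it meets into two families whose sizes differ by at most one. This splits $V$ into $A$ and $B$. Apply Lemma \ref{lm:round} repeatedly, deleting refuted candidates, until $A$ or $B$ is empty.
\item Return $H$ and $C=V+H$.
\end{enumerate}
\end{framed}

The estimates in Step 1 are accurate w.h.p., and we assume this in what follows. A strictly increasing chain of subgroups of $Z$ has at most $\lambda$ steps, so at most $\lambda$ of the generators in Step 1 suffice to generate $H$. Hence
\begin{equation}\label{eq:H}
\rho(h)\le3\theta\lambda=\eta/2\qquad\text{for all }h\in H.
\end{equation}
On the other hand, for every $h\notin H$ the procedure knows a $j\in\{1,\ldots,\ell\}$ with $\rho(jh)>\theta$.

For the next two lemmas, let $A,B\subseteq Z$ be nonempty sets such that no coset of $H$ meets both. Let $\mu$ be the average of the uniform distributions on $A$ and on $B$. Let $S_j=a_1+\cdots+a_j$, where the $a_i$ are independent with law $\mu$, and let $\pi_t$ be the law of the letter $u(t-S_k)$. Call $t\in Z$ \emph{mixed} if $\pi_t(\gamma)\le1-\theta/8$ for every letter $\gamma$. Mixed points play the role of the end of the block of tokens in Example \ref{ex:ring}.

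\begin{lemma}\label{lm:mixed}
A mixed point exists. If $u$ is unknown, one can be found w.h.p.\ with $(\eta^{-1}\log n)^{O(1)}$ queries.
\end{lemma}
\begin{proof}
We first find $h\notin H$ under which $S_k$ is almost invariant. As the $a_i$ are independent and play symmetric roles, their mutual information with $S_k$ satisfies
\[
k\,I(a_1;S_k)\le I(a_1,\ldots,a_k;S_k)\le\ln\ell\le\lambda .
\]
The inequalities of Pinsker and Jensen give
\[
\E_{a\sim\mu}\TV(a+S_{k-1},S_k)\le\sqrt{\lambda/(2k)}=1/8 .
\]
By the definition of $\mu$, there are therefore $a\in A$ and $b\in B$ with
\[
\TV(S_{k-1},S_k-a)+\TV(S_{k-1},S_k-b)\le1/4 .
\]
Put $h=a-b$. Then $h\notin H$ and $\TV(S_k-h,S_k)\le1/4$, so
\begin{equation}\label{eq:inv}
\TV(\pi_t,\pi_{t+h})\le1/4\qquad\text{for every }t.
\end{equation}
Finding $h$ needs no queries. Take $j\le\ell$ with $\rho(jh)>\theta$.

Suppose we have numbers $\hat\pi_t(\gamma)$ within $\theta/16$ of $\pi_t(\gamma)$ for all $t$ and $\gamma$. For the existence claim, take $\hat\pi=\pi$. Call $t$ \emph{pure with letter $\gamma$} if $\hat\pi_t(\gamma)>1-3\theta/16$. In that case $\pi_t(\gamma)>1-\theta/4$. A point that is not pure is mixed. By \eqref{eq:inv}, if $t$ and $t+h$ are both pure then they have the same letter.

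For uniform $t$, the letters $u(t-S_k)$ and $u(t+jh-S_k)$ differ with probability $\rho(jh)>\theta$. If $t$ is fixed, and $t$ and $t+jh$ are pure with the same letter, they differ with probability less than $\theta/2$. So for at least a $\theta/2$ fraction of all $t$, either one of $t,t+jh$ is not pure, or both are pure with different letters. In the second case, run a binary search along $t,t+h,\ldots,t+jh$, keeping two pure endpoints with different letters. Such endpoints are never adjacent, so the search meets a point that is not pure within $\lambda$ steps.

If $u$ is unknown, draw $O(\theta^{-2}\log n)$ samples of $S_k$ once, and let $\hat\pi_t$ be the resulting empirical law. The required accuracy holds w.h.p., by a union bound over at most $\ell^2$ pairs $(t,\gamma)$. Each $\hat\pi_t$ costs $O(\theta^{-2}\log n)$ queries to evaluate, and w.h.p.\ it suffices to try $O(\theta^{-1}\log n)$ uniform starting points.
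\end{proof}

\begin{lemma}\label{lm:round}
For any $w$, one can refute at least a $\delta$ fraction of $A$ or at least a $\delta$ fraction of $B$. If $u$ is known, this takes one query and always succeeds. Otherwise it takes $\sqrt\ell\,(\eta^{-1}\log n)^{O(1)}$ queries and succeeds w.h.p.
\end{lemma}
\begin{proof}
It suffices to refute a set of $\mu$-measure at least $\delta$. Take a mixed point $t$ from Lemma \ref{lm:mixed}, and an independent copy $S_k'$ of $S_k$. Then
\[
\Pr[u(t-S_k)\ne u(t-S'_k)]=1-\sum_\gamma\pi_t(\gamma)^2\ge\theta/8 .
\]
Pass from $S_k$ to $S_k'$ by replacing one summand at a time. The $k$ replacements all change the letter with the same probability. So if $Y=t-S_{k-1}$ and $a,a'\sim\mu$ are independent, then
\[
\Pr[u(Y-a)\ne u(Y-a')]\ge\frac{\theta}{8k}=4\delta .
\]
Whenever these two letters differ, at least one of them differs from $w(Y)$.

If $u$ is known, choose a value $y$ of $Y$ for which the conditional probability is at least $4\delta$, and query $w(y)$. Whatever the answer, it refutes a set of measure at least $2\delta$.

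If $u$ is unknown, put $M_a=\{y:u(y-a)\ne w(y)\}$. We have $\E_{a\sim\mu}\Pr[Y\in M_a]\ge2\delta$. Hence the set $F=\{a\in A\cup B:\Pr[Y\in M_a]\ge\delta\}$ has measure at least $\delta$. We show how to refute all of $F$ w.h.p.

\smallskip\noindent\textbf{(Case I):} $|A|,|B|\le\sqrt\ell$. Draw $O(\delta^{-1}\log n)$ samples $y$ of $Y$. For each, read $w(y)$ and all $u(y-a)$ with $a\in A\cup B$.

\smallskip\noindent\textbf{(Case II):} one of the sets, say $A$, is larger than $\sqrt\ell$. Except with probability $2^{-(k-1)}\le1/n$, some summand of $S_{k-1}$ is drawn uniformly from $A$. Hence $\Pr[Y=y]\le2/\sqrt\ell$ for all $y$. Form a set $X$ by including each point of $Z$ independently with probability $\min(1,c\lambda/(\delta\sqrt\ell))$, for a large constant $c$, and read $u$ on $X$. W.h.p.\ $|X|=O(\delta^{-1}\sqrt\ell\log n)$. For $a\in F$, consider
\[
\sum_{y\in M_a\cap(X+a)}\Pr[Y=y].
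\]
If the inclusion probability is $1$, this sum is at least $\delta$. Otherwise it is a sum of independent terms in $[0,2/\sqrt\ell]$ with mean at least $c\lambda/\sqrt\ell$. By Chernoff's inequality, in either case it is w.h.p.\ at least $\delta/\sqrt\ell$ for all $a\in F$. Now read $w$ at $O(\delta^{-1}\sqrt\ell\log n)$ samples of $Y$. W.h.p., for every $a\in F$ some sample lies in $M_a\cap(X+a)$, and this refutes $a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Each pass through the while-loop halves the number of cosets that $V$ meets, rounding up, so there are at most $\lambda$ passes. Within a pass, each successful application of Lemma \ref{lm:round} multiplies $|A||B|$ by at most $1-\delta$. So $O(\lambda^2/\delta)=O(\eta^{-1}\log^4n)$ applications suffice in all, which gives the query bounds. If a random search fails or the query budget is exceeded, we stop and return $H=C=Z$. This never happens when $u$ is known.

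Property (a) holds because an exact match is never refuted. There are only polynomially many random steps, so with probability at least $1-\eta$ all of them succeed. In that event every survivor $a$ of Step 2 has $\dist(u^a,w)\le\eta/2$, and (b) follows from \eqref{eq:H}.
\end{proof}

It remains to join the orbits. Write $G_p$ for the Sylow $p$-subgroup of $G$. Every $f\in G$ is the product of its components $f_p\in G_p$, and each $f_p$ is a power of $f$. We need a standard fact. For $d=1$ it says that among several powers of $p$ only the largest matters.

\begin{lemma}\label{lm:basis}
Every finite family of subgroups of $G_p$ has a subfamily of at most $d$ members with the same intersection.
\end{lemma}
\begin{proof}
In the character group of $G_p$, the annihilator of the intersection is generated by the union of the annihilators of the members. It is an abelian $p$-group of rank at most $d$. By Burnside's basis theorem, at most $d$ elements of that union generate it. Keep the members from which these elements come.
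\end{proof}

Put $\eta=\varepsilon/26$. Imagine that Algorithm 1 has been run once on every pair $v_i,w_i$, with independent coins. The tester carries out only the runs that it needs. Let $K_i\le G$ and $C_i\subseteq G$ be the preimages of the outputs under $G\to Z_i$, and put $K_{i,p}=K_i\cap G_p$. The index of $K_i$ divides $\ell_i$, so $K_{i,p}=G_p$ unless $i$ belongs to $I_p=\{i:p\mid\ell_i\}$.

\begin{framed}
\noindent\textbf{Algorithm 2} (the tester).
\begin{enumerate}
\item For each prime $p$ with $I_p\neq\emptyset$, choose a list $R_p$ of members of $I_p$. If $v$ is known, take at most $d$ members such that $\bigcap_{j\in R_p}K_{j,p}=\bigcap_{j\in I_p}K_{j,p}$. Otherwise take $N=\lceil d\lambda/\eta\rceil$ independent samples, with probabilities proportional to the weights.
\item Repeat $\lceil4/\varepsilon\rceil$ times: sample an orbit $i$ according to its weight, and reject if
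\begin{equation}\label{eq:check}
C_i\cap\bigcap_{p\mid\ell_i}\ \bigcap_{j\in R_p}C_j=\emptyset .
\end{equation}
\item Accept.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem \ref{th:test}]
Step 1 needs no queries, since the $K_j$ do not depend on $w$ when $v$ is known. Each $\ell_i$ has at most $\lambda$ prime divisors. So Step 2 runs Algorithm 1 on $O(d\lambda/\varepsilon)$ orbits if $v$ is known, and on $O(d\lambda^2/\varepsilon^2)$ orbits otherwise. This gives the query bounds. If $w=gv$, then $g$ lies in every $C_i$ by (a), and the tester accepts.

Suppose that $D(v,w)\ge\varepsilon$. Call $i$ \emph{faulty} if the conclusion of (b) fails on orbit $i$. The faulty orbits have expected total weight at most $\eta$. Call $i$ \emph{covered} if $\bigcap_{j\in R_p}K_{j,p}\subseteq K_{i,p}$ for every $p\mid\ell_i$. If $v$ is known, every orbit is covered. Otherwise, fix all the $K_j$ and sample $i$ according to its weight. Conditioned on $i\in I_p$, the index $i$ and the members of $R_p$ are $N+1$ independent samples from one distribution. By Lemma \ref{lm:basis}, at most $d$ of the $N+1$ corresponding subgroups fail to contain the intersection of the others. By symmetry, the condition at $p$ fails with probability at most $d/(N+1)$. Since $\sum_p\Pr[i\in I_p]\le\lambda$, the uncovered orbits have expected total weight at most $\eta$.

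Thus, with probability at least $5/6$, the faulty and uncovered orbits together have weight at most $12\eta$. Fix such an outcome. For each $p$, choose $f^{(p)}\in\bigcap_{j\in R_p}C_j$ if $R_p$ is defined and this set is nonempty, and put $f^{(p)}=1$ otherwise. Define $g\in G$ by $g_p=(f^{(p)})_p$ for all $p$.

Let $i$ be covered, and suppose that the intersection in \eqref{eq:check} contains an element $f$. If $p\mid\ell_i$, then $f^{-1}f^{(p)}\in\bigcap_{j\in R_p}K_j$, and taking $p$-components gives $f_p^{-1}g_p\in K_{i,p}$. If $p\nmid\ell_i$, the same holds because $K_{i,p}=G_p$. Hence $g\in fK_i=C_i$. If in addition $i$ is not faulty, then $\dist((gv)_i,w_i)\le\eta$.

Let $\beta$ be the total weight of the orbits for which \eqref{eq:check} holds. We have shown that $\varepsilon\le\dist(gv,w)\le\eta+12\eta+\beta$, so $\beta\ge\varepsilon/2$. Step 2 misses these orbits with probability at most $e^{-2}<1/6$. The tester therefore rejects with probability at least $2/3$.
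\end{proof}

\section{Estimating the distance to an orbit}\label{sec:est}

We now return to cyclic groups. Algorithm 1 discards a candidate after a single mismatch, so it cannot tolerate errors. The estimator uses a different fact: once the exponent is fixed at $O(n^{1/3})$ primes, the remaining primes do not interact.

\begin{theorem}\label{th:est}
For every cyclic $G=\langle g\rangle\le\mathcal S_n$ there is a non-adaptive $\varepsilon$-estimator that makes $O(\varepsilon^{-4}n^{1/3}\log^2n)$ queries if $v$ is known, and $O(\varepsilon^{-4}n^{2/3}\log^2n)$ queries otherwise. The same bounds hold for non-adaptive $\varepsilon$-testing with two-sided error.
\end{theorem}
\begin{proof}
An $(\varepsilon/3)$-estimator yields an $\varepsilon$-tester, so we need only construct the estimator.

Put $T=n^{1/3}$. Call a cycle \emph{long} if its length exceeds $T^2$, and \emph{short} otherwise. Let $\Sigma$ consist of the primes up to $T$ and the primes dividing the length of a long cycle. There are fewer than $T$ long cycles, and each length has at most two prime factors above $T$. So $|\Sigma|\le3T$. The length of a short cycle has at most one prime factor outside $\Sigma$, counted with multiplicity. Hence
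\[
|G|=M\prod_{p\in\Pi}p,
\]
where $\Pi$ is a set of primes outside $\Sigma$ and all prime factors of $M$ lie in $\Sigma$. Every prime power dividing $|G|$ is at most $n$, so $M\le n^{3T}$.

For $p\in\Pi$, let $X_p$ be the union of the cycles whose length is divisible by $p$. Let $X_1$ be the union of the other short cycles, omitted if empty. These sets are disjoint. The distance between $g^rv$ and $w$ on $X_p$ depends only on $\beta=r\bmod M$ and $x=r\bmod p$; call it $f_p(\beta,x)$. By the Chinese Remainder Theorem,
\begin{equation}\label{eq:D}
D(v,w)=\min_{\beta\in\Z_M}\Bigg(\sum_{i\text{ long}}\frac{\ell_i}{n}\dist(v_i^\beta,w_i)+\sum_{p\in\Pi\cup\{1\}}\frac{|X_p|}{n}\min_{x\in\Z_p}f_p(\beta,x)\Bigg).
\end{equation}

Probe each long cycle $O(\varepsilon^{-2}\log n)$ times. With probability at least $5/6$, this estimates each of the at most $n$ numbers $\dist(v_i^a,w_i)$ to within $\varepsilon/3$. It then gives the first sum to the same accuracy for every $\beta$.

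For the second sum we run independent trials, each returning a function of $\beta$ with values in $[0,1]$. A trial picks a uniform position. If it lies in a long cycle, the trial returns $0$. If it lies in $X_p$, the trial makes $R$ probes, each on an independently chosen cycle of $X_p$, with probabilities proportional to the lengths. This gives empirical values $\hat f_p(\beta,x)$ for all $\beta$ and $x$, and the trial returns $\min_x\hat f_p(\beta,x)$. For fixed $\beta$ and $p$, Hoeffding's lemma gives
\[
\E\max_{x\in\Z_p}|\hat f_p(\beta,x)-f_p(\beta,x)|\le\sqrt{\ln(2n)/(2R)},
\]
which is at most $\varepsilon/3$ for a suitable $R=O(\varepsilon^{-2}\log n)$. So the expected value of a trial is within $\varepsilon/3$ of the second sum. Average $O(\varepsilon^{-2}T\log n)$ trials. By Hoeffding's inequality and a union bound over $\beta\in\Z_M$, with probability at least $5/6$ the average is within $\varepsilon/3$ of its expectation for every $\beta$. Substituting both estimates into \eqref{eq:D} gives $D$ to within $\varepsilon$.

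We have made $O(\varepsilon^{-4}T\log^2n)$ probes, and each costs one query if $v$ is known. If $v$ is unknown, a probe of a short cycle costs $O(T)$ by Lemma \ref{lm:probe}. Probing every long cycle once costs $O(\sum_{i\text{ long}}\sqrt{\ell_i})=O(n/T)=O(T^2)$. The bounds follow.
\end{proof}

\section{Proving the lower bounds}\label{sec:lower}

All strings in this section are binary. In each proof we give two distributions of inputs that no deterministic algorithm with few queries can distinguish. This suffices by averaging over the coins of a randomised algorithm. We begin with the two standard bounds.

\begin{proposition}
For the rotation group on $n$ points, a $(1/6)$-tester needs $\Omega(\log n)$ queries for some known $v$, and $\Omega(\sqrt n)$ queries if $v$ is unknown.
\end{proposition}
\begin{proof}
Compare a uniform rotation $w$ of $v$ with a uniform string $w$. The latter has $D(v,w)\ge1/3$ with probability $1-o(1)$.

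Let $v$ be uniform and unknown. The two experiments can be coupled so that they agree unless the rotation maps a queried position of $v$ to a queried position of $w$. With $Q$ queries this has probability at most $Q^2/n$.

For known $v$, put $Q=\lfloor(\log_2n)/4\rfloor$. Fix $Q$ positions and a pattern on them. For uniform $v$, the fraction of rotations showing this pattern has mean $2^{-Q}$, and one bit of $v$ changes it by at most $Q/n$. By McDiarmid's inequality and a union bound over at most $(2n)^Q$ choices, there is a $v$ for which all these fractions are within $n^{-1/3}$ of $2^{-Q}$. A decision tree of depth $Q$ then has advantage at most $2^Qn^{-1/3}=o(1)$.
\end{proof}

The remaining constructions have some length $n_0\le n$. To \emph{pad} one to length $n$, take $\lfloor n/n_0\rfloor$ identical copies of its cycles and strings, and add fixed points carrying $0$ in both strings. This multiplies $D$ by a known factor in $[1/2,1]$. Each query to the padded instance can be answered with at most one query to the original.

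We will use one property of the square wave. If $\ell$ is odd and $z$ is an integer, then the strings $t\mapsto\sq(t/\ell)$ and $t\mapsto\sq((t-z)/\ell)$ on $\Z_\ell$ are at distance exactly
\begin{equation}\label{eq:sq}
2\|z/\ell\| .
\end{equation}

\begin{theorem}\label{th:third}
For every large $n$ there are a cyclic group $G\le\mathcal S_n$ and a known string $v\in\{0,1\}^n$ such that:
\begin{enumerate}
\item[(i)] every non-adaptive $(1/6)$-tester makes $\Omega(n^{1/3}/\log^3n)$ queries;
\item[(ii)] for $0<\gamma<1/6$, every algorithm, adaptive or not, that distinguishes $D\le\gamma$ from $D\ge1/6$ with probability $2/3$ makes $\Omega(\gamma^2n^{1/3}/\log^3n)$ queries.
\end{enumerate}
In particular, every $(1/20)$-estimator makes $\Omega(n^{1/3}/\log^3n)$ queries.
\end{theorem}

Let $P$ be a large integer and let $m=c_0P$, for a large integer constant $c_0$. For $i=1,\ldots,m$, choose a product $\ell_i$ of two distinct primes from $(P,2P]$, and a unit $\alpha_i$ modulo $\ell_i$. Let $g$ have cycles of lengths $\ell_1,\ldots,\ell_m$. For $y$ in $\mathcal Y=\prod_i\Z_{\ell_i}$, define a string $w[y]$ by
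\[
w[y]_i(t)=\sq\big((\alpha_it-y_i)/\ell_i\big),
\]
and put $v=w[0]$. The orbit of $v$ consists of the strings $w[y]$ with $y$ in the subgroup $\mathcal C$ generated by $(\alpha_1,\ldots,\alpha_m)$. The annihilator of $\mathcal C$ is
\[
\Lambda=\Big\{\xi\in\mathcal Y:\sum_i\xi_i\alpha_i/\ell_i\in\Z\Big\}.
\]
Represent each $\xi_i$ by an integer with $|\xi_i|<\ell_i/2$, and let $s(\xi)$ be the number of nonzero coordinates of $\xi$. The next lemma says that $\Lambda$ can be made to have no sparse vectors with small entries. It is proved in the appendix by a random choice.

\begin{lemma}\label{lm:dual}
There are $Q_0=\Omega(P/\log^3P)$ and a choice of the $\ell_i$ and $\alpha_i$ for which
\[
\Phi:=\sum_{\xi\in\Lambda\setminus\{0\}}\Big(\frac{Q_0}{s(\xi)}\Big)^{s(\xi)}\prod_{i:\xi_i\ne0}\frac1{|\xi_i|}\le\frac1{10}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:third}]
Fix such a choice. The length is at most $4P^2m$, so we can take $P=\Theta(n^{1/3})$ and pad to length $n$.

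In both parts, the negative input is $w[y]$ with $y$ uniform in $\mathcal Y$. Its restrictions to the cycles are independent uniform rotations of the $v_i$. For fixed $r$, the distances $\dist(v_i^r,w[y]_i)$ are therefore independent, with means $(1-\ell_i^{-2})/2\ge0.45$. Each cycle has weight at most $4/m$ before padding. By Hoeffding's inequality, $\dist(g^rv,w[y])<1/3$ with probability at most $e^{-m/200}$. The order of $g$ is at most the product of the primes up to $2P$, which is $e^{O(P)}$ with an absolute implied constant. For large $c_0$ it follows that, with probability $1-o(1)$, we have $D\ge1/3$ before padding and $D\ge1/6$ after it.

\smallskip
(i) The positive input is $w[y]$ with $y$ uniform in $\mathcal C$. Fix a set of at most $Q_0$ queries, of which $Q_i$ fall in cycle $i$. As a function of $y_i$, each answer is the indicator of a cyclic interval. So if $Q_i>0$, we can divide $\Z_{\ell_i}$ into at most $2Q_i$ cyclic intervals on which the answers are constant. If $Q_i=0$, leave $\Z_{\ell_i}$ undivided. All answers are then determined by the box $J=\prod_iJ_i$ that contains $y$. By orthogonality of characters,
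\[
\Pr_{y\in\mathcal C}[y\in J]-\Pr_{y\in\mathcal Y}[y\in J]=\sum_{\xi\in\Lambda\setminus\{0\}}\prod_i\Big(\frac1{\ell_i}\sum_{x\in J_i}\ee(\xi_ix/\ell_i)\Big).
\]
If $\xi_i=0$, the $i$th factor sums to $1$ over the choices of $J_i$. If $\xi_i\ne0$, it is a geometric sum of modulus at most $1/(2|\xi_i|)$, and it vanishes when $Q_i=0$. Its moduli therefore sum to at most $Q_i/|\xi_i|$. Hence
\[
\sum_J\Big|\Pr_{\mathcal C}[J]-\Pr_{\mathcal Y}[J]\Big|\le\sum_{\xi\in\Lambda\setminus\{0\}}\prod_{i:\xi_i\ne0}\frac{Q_i}{|\xi_i|}\le\Phi\le\frac1{10},
\]
where the second step is the inequality of arithmetic and geometric means. A tester would need advantage $1/3-o(1)$.

\smallskip
(ii) Put $K=\lceil50/\gamma^2\rceil$. We may assume $K\le P$, as otherwise the bound is trivial. Let $z_1,\ldots,z_m$ be independent, with the Fej\'er distributions
\[
\Pr[z_i=x]=\frac1{K\ell_i}\Big|\sum_{j=0}^{K-1}\ee(jx/\ell_i)\Big|^2\qquad(x\in\Z_{\ell_i}).
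\]
Then $\E\,\ee(\xi_iz_i/\ell_i)=\max(0,1-|\xi_i|/K)$. The positive input is $w[y+z]$, with $y$ uniform in $\mathcal C$ and independent of $z$.

Taking $\xi_i=1$ and using $1-\cos2\pi x\ge8\|x\|^2$, we get $\E\|z_i/\ell_i\|^2\le1/(8K)$. By \eqref{eq:sq}, $\E\dist(w[y],w[y+z])\le1/\sqrt{2K}\le\gamma/10$. So $D\le\gamma$ with probability at least $0.9$.

The Fourier coefficient of the law of $y+z$ at $\xi\ne0$ vanishes unless $\xi\in\Lambda$ and all $|\xi_i|<K$. Any such $\xi$ has $s(\xi)>Q_0/K$, since otherwise its term in $\Phi$ would be at least $1$. Hence every $\lfloor Q_0/K\rfloor$ coordinates of $y+z$ are exactly uniform. A decision tree of that depth thus reaches each leaf with the same probability on the positive and the negative inputs. A correct algorithm would accept them with probabilities at least $0.6$ and at most $1/3+o(1)$ respectively.

The last assertion follows by taking $\gamma=1/20$.
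\end{proof}

Our final result shows that hiding $v$ costs an estimator a further factor of about $n^{1/3}$.

\begin{theorem}\label{th:twothirds}
For every large $n$ there is a cyclic group $G\le\mathcal S_n$ for which every $(1/2000)$-estimator with both binary strings unknown, adaptive or not, makes $\Omega(n^{2/3}/\log^{1/3}n)$ queries.
\end{theorem}
\begin{proof}
We encode a system of parity equations so that $D$ reveals whether it is solvable, while each bit of its right-hand side is expensive to read.

\smallskip\noindent\textbf{The equations.} As in \cite{BOT,BHR}, take $m=20k$ equations in $k$ variables over $\mathbb F_2$, each on a uniformly random set of three variables. Call the coefficient matrix $A$. A set of $j$ rows with sum zero involves at most $3j/2$ variables. For a small constant $\tau>0$, the expected number of such sets with $1\le j\le\tau k$ is at most
\[
\sum_{1\le j\le\tau k}\binom mj\binom k{\lfloor3j/2\rfloor}\Big(\frac{3j}{2k}\Big)^{3j}\le\sum_{1\le j\le\tau k}\big(O(\sqrt{j/k})\big)^j<1 .
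\]
So we may fix an $A$ in which any $\lfloor\tau k\rfloor$ rows are linearly independent. The right-hand side $b$ is $Ax$ for a uniform $x$ in the positive case, and is uniform in the negative case. In both cases any $\lfloor\tau k\rfloor$ coordinates of $b$ are uniform. In the negative case, every assignment violates at least $m/3$ equations, except with probability at most $2^ke^{-m/18}=o(1)$.

\smallskip\noindent\textbf{A parity gadget.} Let $(c_1,\ldots,c_6)=(1,1,1,1,-2,-2)$. On bits $\sigma_1,\ldots,\sigma_6$, impose for each $i<i'$ exactly $|c_ic_{i'}|$ copies of a constraint: $\sigma_i=\sigma_{i'}$ if $c_ic_{i'}<0$, and $\sigma_i\ne\sigma_{i'}$ otherwise. This makes $16$ equalities and $10$ inequalities. Since $\sum c_i=0$, the number of violated constraints is
\[
10-\sum_{i<i'}c_ic_{i'}(\sigma_i-\sigma_{i'})^2=10+\Big(\sum_ic_i\sigma_i\Big)^2 .
\]
It is at least $11$ if $\sigma_1+\cdots+\sigma_4$ is odd. If that sum is even, some choice of $\sigma_5,\sigma_6$ makes it $10$.

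\smallskip\noindent\textbf{The strings.} Put $\kappa=10^{-4}$. By the Prime Number Theorem there are $k+4m$ distinct primes in $(P,(1+\kappa)P]$ with $k=\Theta(P/\log P)$. Give one prime to each variable and four to each equation. Equation $j$ gets a copy of the gadget with its bits indexed by primes. The first three bits use the primes of its variables, and the other three use its own primes. Let $p_j$ be the prime of the fourth bit, and let $q_j$ be the remaining prime of the equation.

For each constraint, between primes $p$ and $q$ say, make a cycle of length $pq$ with $v(t)=\sq(t/p-t/q)$. On this cycle put $w=v$ for an equality and $w=1-v$ for an inequality. These cycles do not depend on $b$. Given an exponent $r$, choose $\omega$ uniformly in $[0,1)$ and define bits
\[
\sigma_p=\sq(r/p-\omega).
\]
Then $\Pr[\sigma_p\ne\sigma_q]=2\|r/p-r/q\|$. As $q-p$ is a unit modulo $pq$, \eqref{eq:sq} shows that \emph{the distance between $g^rv$ and $w$ on the cycle equals the probability that these bits violate its constraint}.

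For each equation $j$, also make a \emph{hidden} cycle of length $p_jq_j$. On it, $v_j$ is a uniform binary string and $w_j$ is $v_j$ rotated by $z_j+b_jh_j$. Here $h_j=(p_j+1)/2$, and $z_j$ is uniform in
\[
U_j=\{z\in\Z_{p_jq_j}:0\le z\bmod p_j<\kappa p_j\}.
\]
All $v_j$ and $z_j$ are independent of each other and of $b$. Note that $|U_j|\ge W:=\kappa P^2$. Say that $r$ \emph{obeys} $j$ if $r\equiv z_j+b_jh_j\pmod{p_jq_j}$. In that case the distance on the hidden cycle is $0$, and $r/p_j\in b_j/2+[0,2\kappa]$ modulo $1$.

With probability $1-o(1)$, every nontrivial rotation of every $v_j$ is at distance at least $0.4$ from $v_j$. Indeed, the orbits of such a rotation have size greater than $P$, and after dropping one position from each orbit the mismatch indicators are independent fair bits. Hoeffding's inequality and a union bound apply. In this event, a hidden cycle that is not obeyed has distance at least $0.4$.

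\smallskip\noindent\textbf{The gap.} Let $\Delta(r)$ be the sum of the distances between $g^rv$ and $w$ over the $27m$ cycles. The lengths differ by a factor of at most $(1+\kappa)^2$, so $\dist(g^rv,w)$ is within $3\kappa$ of $\Delta(r)/(27m)$.

In the positive case, extend a solution to bits $\bar\sigma_p$ such that $\bar\sigma_{p_j}=b_j$ and every gadget has exactly $10$ violations. By the Chinese Remainder Theorem, choose $r$ obeying every $j$, with $r\equiv\bar\sigma_p(p+1)/2\pmod p$ at all the other primes. Then $r/p\in\bar\sigma_p/2+[0,2\kappa]$ modulo $1$ for every prime in a gadget. So each constraint cycle has distance within $4\kappa$ of the indicator that $\bar\sigma$ violates it. Hence $D\le10/27+7\kappa$.

In the negative case, assume the two likely events above and take any $r$. With probability at least $1-4\kappa$ over $\omega$, the function $\sq(\,\cdot-\omega)$ has a constant value $\sigma_0$ on $[0,2\kappa]$. Then $\sigma_{p_j}=b_j\oplus\sigma_0$ for every obeyed $j$. Assign $\sigma_p\oplus\sigma_0$ to the variable with prime $p$. This assignment violates at least $m/3$ equations. Each of them either is not obeyed, which costs $0.4$ on its hidden cycle, or has at least $11$ violations in its gadget. Every gadget always has at least $10$ violations. Averaging over $\omega$ gives
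\[
\Delta(r)\ge10m+(1-4\kappa)\cdot0.4\cdot m/3\ge10.13\,m .
\]
Hence $D\ge10.13/27-3\kappa$. The gap between the two cases exceeds $0.0038$, and exceeds $0.0019$ after padding. A $(1/2000)$-estimator therefore distinguishes them with advantage $1/3-o(1)$.

\smallskip\noindent\textbf{The cost of reading $b$.} Consider a deterministic algorithm that makes $Q\le\tau k\sqrt W/100$ distinct queries. Declare hidden cycle $j$ \emph{opened} as soon as either it receives more than $\sqrt W/4$ queries, or positions $t$ of $v_j$ and $t'$ of $w_j$ have been queried with $t'-t\in\{z_j,z_j+h_j\}$. Before that moment, the answers on this cycle are distinct bits of $v_j$. They are therefore fair coins, independent of $z_j$ and $b$. So the run can be simulated by a randomised algorithm with query access to $b$ that reads $b_j$ only when cycle $j$ is opened.

Condition on the answers so far and on the times at which cycles were opened. For an unopened $j$, the value $z_j$ is uniform on $U_j$ with at most $2(\sqrt W/4)^2=W/8$ values removed. The next query to this cycle creates a pair as above for at most $\sqrt W/2$ values of $z_j$, hence with probability at most $1/\sqrt W$. At most $4Q/\sqrt W$ cycles are opened by receiving too many queries. So the expected number of opened cycles is at most $5Q/\sqrt W\le\tau k/20$, and it exceeds $\tau k$ with probability at most $1/20$. The simulation, stopped before it reads more than $\tau k$ bits of $b$, has the same law in both cases. The advantage is thus at most $1/20$.

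\smallskip\noindent\textbf{Summing up.} An estimator needs $\Omega(kP)=\Omega(P^2/\log P)$ queries, and the instance has length $O(kP^2)=O(P^3/\log P)$. Take $P=\Theta((n\log n)^{1/3})$ and pad.
\end{proof}

\begin{remark}
The linear dependence on $d$ in Theorem \ref{th:test}(i) is necessary. Take the matrix $A$ above with $k=d$. Let its column space act on $m$ pairs of positions, each vector swapping the pairs in its support. Let $v$ carry $01$ on every pair, and obtain $w$ by swapping the pairs in the support of $b$. Then $D=0$ in the positive case, and $D\ge1/3$ with probability $1-o(1)$ in the negative case. No algorithm with $\lfloor\tau d\rfloor$ queries can tell the two apart.
\end{remark}

\section{Future work}\label{sec:future}

Two gaps remain for cyclic groups beyond the logarithmic factors in the polynomial bounds. With $v$ known, the adaptive complexity lies between $\log n$ and $\log^5n$. With both strings unknown, the exponent of non-adaptive testing lies between $1/2$ and $2/3$. It would also be interesting to know which non-abelian permutation groups with boundedly many generators admit polylogarithmic testers for every known string. Finally, we have counted only queries. The estimator of Theorem \ref{th:est} minimises over $\exp(\widetilde O(n^{1/3}))$ residues, and we have not studied how much running time distance estimation requires.

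\appendix
\section{Proof of Lemma \ref{lm:dual}}

Let $k$ be the number of primes in $(P,2P]$, so that $k=\Theta(P/\log P)$ and $k\le P$. Independently for each $i$, choose the two primes of $\ell_i$ uniformly, and then choose $\alpha_i$ uniformly among the units modulo $\ell_i$. For a set $S\subseteq\{1,\ldots,m\}$ of size $s\ge1$, put
\[
W(S)=\sum_{\xi\in\Lambda\text{ with support }S}\ \prod_{i\in S}\frac1{|\xi_i|}.
\]

First condition on the $\ell_i$. Let $\nu\le2s$ be the number of primes dividing $\prod_{i\in S}\ell_i$. Substitute $\zeta_i=\xi_i\alpha_i$. The condition $\xi\in\Lambda$ becomes $\sum_{i\in S}\zeta_i/\ell_i\in\Z$, which does not involve the $\alpha_i$. The homomorphism $\zeta\mapsto\sum_{i\in S}\zeta_i/\ell_i\bmod1$ has an image of order $\operatorname{lcm}_{i\in S}\ell_i\ge P^\nu$. So there are at most $P^{-\nu}\prod_{i\in S}\ell_i$ solutions $\zeta$.

Fix $\zeta_i\ne0$, of additive order $o$. Then $\xi_i=\zeta_i\alpha_i^{-1}$ is uniform among the $\varphi(o)$ elements of order $o$, where $\varphi$ is Euler's function. Since $o$ is a product of at most two large primes, $\varphi(o)\ge o/2$. These elements have the form $(\ell_i/o)j$ with $0<|j|<o/2$, so
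\[
\E\frac1{|\xi_i|}\le\frac2o\cdot\frac o{\ell_i}\cdot2\sum_{1\le j<o/2}\frac1j\le\frac{R}{\ell_i},\qquad\text{where }R=4\big(1+\ln(2P^2)\big).
\]
The $\alpha_i$ are independent, so the conditional expectation of $W(S)$ is at most $R^sP^{-\nu}$.

Now average over the $\ell_i$. All $s$ pairs of primes lie in a given set of $j$ primes with probability at most $(j/k)^{2s}$. Therefore
\[
\E P^{-\nu}\le\sum_{j\le2s}\binom kjP^{-j}\Big(\frac{2s}k\Big)^{2s}\le\Big(1+\frac1P\Big)^k\Big(\frac{2s}k\Big)^{2s}\le e\Big(\frac{2s}k\Big)^{2s}.
\]
There are at most $(em/s)^s$ sets $S$ of size $s$, and so
\[
\E\Phi\le\sum_{s\ge1}\Big(\frac{em}s\Big)^s\Big(\frac{Q_0}s\Big)^sR^s\cdot e\Big(\frac{2s}k\Big)^{2s}=e\sum_{s\ge1}\Big(\frac{4emRQ_0}{k^2}\Big)^s .
\]
Take $Q_0=k^2/(120\,emR)$, which is $\Omega(P/\log^3P)$. Then $\E\Phi\le e/29<1/10$, so some choice has $\Phi\le1/10$. \qed

\end{document}
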